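# Identifying Labeling Bias in Learning from Positive and Unlabeled Data with False Positives

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the class posterior and the expert's selection function are both sigmoidal, positive and unlabeled data are known to determine them up to permutation, provided the expert never labels a negative example. We remove this proviso. Allowing a sigmoidal false positive rate, we list all pairs of non-degenerate models that generate the same data, in every dimension and with no genericity assumption. Apart from renaming the classes there are four exceptional families, one of which involves the golden ratio. We then remove the sigmoidal form as well. Under an independence condition on the unknown directions to which the expert responds, one binary label identifies a nonparametric class posterior, the expert's link functions, and the number of classes.

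## 1. Introduction

In learning from positive and unlabeled data (PU-learning), a sample is drawn from $p(X,y,l)$. Here $X\in\mathbb R^d$ is the feature vector, $y$ is the class, and $l=1$ means that an expert has labeled the example as positive. Only $(X,l)$ is observed, and the goal is to learn $p(y\mid X)$.

Consider a moderator who flags fake reviews. Whether a fake review is caught depends on its text. The moderator will also flag some honest reviews, and this too depends on the text: an enthusiastic customer can sound like an advertiser. The labeled set is thus both biased and contaminated.

The manuscript *Exploiting Labeling Bias in Learning from Positive and Unlabeled Data* (Anonymous) treats the bias. Its main result, Lemma 2, identifies the Sigmoidal Product Model (SPM) up to permutation of its two factors. Our goal is to treat the contamination too. Theorem 1 solves the resulting identifiability problem completely and contains that lemma as a special case. Theorem 2 shows that feature-dependent false positives can even make parametric assumptions unnecessary.

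## 2. Brief Literature Review

One line of work excludes false positives. Elkan and Noto (2008) assume a constant selection probability. Identifiability of the SPM is proved on $\mathbb R^d$ by Shajarisales et al. (2020), who also treat psychometric selection functions, and by Furmańczyk et al. (2023), who also treat other known links. Tomo et al. (2026) extend it to open supports and to mixed continuous and discrete features. They also note that the product must be nonconstant.

A second line allows errors in both directions. Hausman et al. (1998) take the error rates to be constant. Lewbel (2000) lets them vary, but uses a known regressor that does not affect them. Mondal and Wang (2024) obtain partial identification from known instruments. Closest to our first theorem is the work of Hochstedler Webb and Wells (2025), who fit the three-sigmoid model studied below and correct for switching of the class names. Theorem 1 determines exactly when that is the only ambiguity.

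The model is also a mixture of two logistic experts; see Jiang and Tanner (1999) for identifiability of mixtures of experts in general. The case of constant mixing weights is studied by Do et al. (2025) and Li et al. (2026). Nguyen et al. (2024, Proposition 2.1) state identifiability of softmax-gated logistic experts with no exceptions. For binary responses, family (E2) below shows that exceptions must be made.

Two proof ideas are borrowed. Reading the parameters of sigmoids from their complex poles follows Fefferman (1994) and Vlačić and Bölcskei (2019). Taking limits along a feature direction is the "identification at infinity" of econometrics (Chamberlain, 1986), although our directions are unknown.

### 2.1. PU-Learning and the No False Positive Assumption

Write

$$t(x)=p(y=1\mid x),\qquad s(x)=p(l=1\mid x,y=1),\qquad r(x)=p(l=1\mid x,y=0).$$

The observable function $h(x)=p(l=1\mid x)$ is

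$$h=ts+(1-t)r. \tag{1}$$

The No False Positive (NFP) assumption is $r=0$. It makes $h$ a product, and the SPM results above rest on this.

## 3. Sigmoidal Models with False Positives

Let $\sigma(z)=1/(1+e^{-z})$. Let $\mathcal S$ consist of the functions $\sigma(w(x))$ with $w$ affine, together with the constants $0$ and $1$. We call $w$ the *logit* and its gradient the *slope*.

A model is a triple $\tau=(t,s,r)\in\mathcal S^3$, and $h_\tau$ is given by (1). The triple is *proper* if $t$ is neither of the constants $0,1$ and the functions $s,r$ are different. In an improper triple, the label carries no information about the class given $X$.

We need very little from the feature distribution.

**Assumption 1.** *The support of $X$ contains a product of $d$ sets of 32 points each.*

By the Lebesgue density theorem, this holds whenever the support has positive Lebesgue measure. The number 32 is not optimized.

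**Lemma 1.** *Under Assumption 1, if $h_\tau(X)=h_{\tau'}(X)$ almost surely, then $h_\tau=h_{\tau'}$ on $\mathbb R^d$.*

*Proof.* See Supplement A. □

### 3.1. The Complete Classification

The *swap* $(t,s,r)\mapsto(1-t,r,s)$ renames the classes and preserves $h$. We write $\tau\sim\tau'$ if $\tau'$ is $\tau$ or its swap. The *flip* $(t,s,r)\mapsto(t,1-s,1-r)$ replaces $h$ by $1-h$. Put $\varphi=(1+\sqrt5)/2$ and $g=\log\varphi$.

**Theorem 1.** *Let $d\ge1$, let $\tau,\tau'$ be proper triples, and let $h_\tau$ be nonconstant. Then $h_\tau=h_{\tau'}$ if and only if $\tau\sim\tau'$ or one of the following holds, after possibly swapping either triple, flipping both, and interchanging the two.*

**(E1)** *One-sided errors: $\tau=(t,s,0)$ and $\tau'=(s,t,0)$.*

**(E2)** *Symmetric errors: $\tau=(t,s,1-s)$ and $\tau'=(s,t,1-t)$.*

**(E3)** *The golden pair: for a nonconstant affine function $w$,*

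$$\tau=\big(\sigma(w),\ \sigma(-w-g),\ \sigma(w-g)\big),\qquad \tau'=\big(\sigma(g+w),\ \sigma(g-w),\ 0\big).$$

**(E4)** *A single sigmoid: for a nonconstant $f\in\mathcal S$ and constants $0\le c_0<c_1\le1$ with $\lambda=c_1-c_0<1$, both triples are among*

$$(f,c_1,c_0),\qquad \Big(\lambda,\ f,\ \frac{c_0}{1-\lambda}\Big),\qquad (c_1,f,1-f),$$

*the last being allowed only if $c_0+c_1=1$.*

*Proof.* See Supplement B. □

If both triples are SPMs, so that $r=r'=0$ and the other four functions have finite logits, the list leaves only the exchange of the two factors. This is the earlier identifiability result.

**Corollary 1.** *Suppose Assumption 1 holds, and let competing models range over all of $\mathcal S^3$.*

*(i) Let $t,s,r$ have finite logits with slopes $a,b,c$. If $a\neq0$, $b+c\ne0$ and $s\ne r$, then the law of $(X,l)$ determines $(t,s,r)$ up to the swap.*

*(ii) Let $r=0$, let $t,s$ be nonconstant, and suppose their logits do not sum to the constant $2g$. Then up to the swap, the only triples with the same law are $(t,s,0)$ and $(s,t,0)$.*

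*Part (i) extends to mixed features $X=(X^{(1)},X^{(2)})$ with $X^{(2)}$ discrete. It suffices that the values of $X^{(2)}$ span their space affinely, that $X^{(1)}$ satisfies Assumption 1 given each value, and that the $X^{(1)}$-parts of the slopes satisfy $a\ne0$ and $b\ne\pm c$.*

*Proof.* See Supplement C. □

By (i), the permutation between classifier and selection function disappears, so no comparison of their smoothness is needed. By (ii), NFP can be deduced from the data within this model class. The only SPMs with nonconstant factors that an expert making both kinds of error can imitate are the golden ones.

## 4. Removing the Sigmoidal Assumption

Under NFP, unknown links leave the scale of $t$ undetermined, since $(t,s)$ and $(\lambda t,s/\lambda)$ have the same product. This obstruction vanishes when the expert responds to the features in every class.

We allow an unknown number $K$ of classes, while the observed label stays binary. The posteriors $t_k(x)=p(y=k\mid x)$ are continuous and nonnegative, sum to one, and are not identically zero. An example of class $k$ is labeled with probability $s_k(x)=f_k(b_k^Tx)$, so that

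$$h=\sum_{k=1}^K t_ks_k. \tag{2}$$

**Assumption 2.** *Each link $f_k:\mathbb R\to[0,1]$ is continuous and has limits $f_k(-\infty)\ne f_k(+\infty)$. There exist vectors $n_1,\dots,n_K$ such that $b_j^Tn_k=\mathbf 1\{j=k\}$ and every $t_j$ is invariant under translation along every $n_k$.*

Thus each class has a cue that affects its labeling rate and nothing else. The vectors $b_k,n_k$ are unknown, and all functions may depend on all coordinates. Every continuous, monotone, nonconstant link is allowed. The posterior is an arbitrary continuous function of the remaining $d-K$ dimensions.

**Theorem 2.** *Suppose two models of the form (2), with $K$ and $K'$ classes, each satisfy Assumption 2 with their own links and vectors. Suppose they have the same $h$ on $\mathbb R^d$, and that $t_1,\dots,t_K$ are linearly independent. Then $K=K'$ and, after a permutation of the classes, $t_k'=t_k$ everywhere and $s'_k=s_k$ wherever $t_k>0$.*

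*Proof.* See Supplement D. □

If $X$ has full support, the law of $(X,l)$ determines $h$ on $\mathbb R^d$. For $K=2$, linear independence just says that $t$ is nonconstant. When the posterior also has a single index, competitors need no condition on their directions.

**Corollary 2.** *Let $X$ have full support. Consider triples $t=f_0(a^Tx)$, $s=f_1(b^Tx)$, $r=f_2(c^Tx)$ with unknown continuous monotone links into $[0,1]$. Any such triple with nonconstant links and linearly independent $a,b,c$ is identifiable up to the swap among all such triples.*

*Proof.* See Supplement E. □

The conditions of Theorem 2 cannot simply be dropped. A zero link permits the rescaling above. Dependent directions permit (E2). If $\sum_kc_kt_k=0$ and the links are bounded away from $0$ and $1$, then $s_k$ can be replaced by $s_k+\epsilon c_k$ for small $\epsilon$.

## 5. Estimation

For the model of Section 3, we use maximum likelihood followed by the relabeling rule of Hochstedler Webb and Wells (2025). Let $\Theta\subset\mathbb R^{3(d+1)}$ be a compact parameter set that is closed under the swap.

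**Algorithm 1.** Learning with false positives

1. Maximize $\sum_i[l_i\log h(X_i)+(1-l_i)\log(1-h(X_i))]$ over $\Theta$, obtaining $(\hat t,\hat s,\hat r)$.
2. If $\sum_i(\hat s(X_i)-\hat r(X_i))<0$, apply the swap.
3. Return $\hat t$.

**Corollary 3.** *Suppose the sample is i.i.d., the conditions of Corollary 1(i) hold, the true parameter lies in $\Theta$, $\mathbb E\|X\|<\infty$, and $\mathbb E[s(X)-r(X)]>0$. Then the parameters found by Algorithm 1 converge almost surely to the true ones.*

*Proof.* See Supplement E. □

## 6. Conclusions and Outlook

Identifying the labeling process does not require an expert who never makes a false positive. We gave two results:

- For sigmoidal models, an exact list of the failures of identifiability.
- For independent cues, identifiability with unknown links, a nonparametric posterior, and an unknown number of classes.

We have not studied convergence rates or the cost of the global maximization in Algorithm 1. The second result uses limits at infinity, and we leave its extension to bounded features open.

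## References

Anonymous. Exploiting labeling bias in learning from positive and unlabeled data. Manuscript.

Chamberlain, G. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.

Do, D., Do, L., and Nguyen, X. Strong identifiability and parameter learning in regression with heterogeneous response. *Electronic Journal of Statistics*, 19:131–203, 2025.

Elkan, C. and Noto, K. Learning classifiers from only positive and unlabeled data. In *KDD*, 2008.

Fefferman, C. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

Furmańczyk, K., Mielniczuk, J., Rejchel, W., and Teisseyre, P. Double logistic regression approach to biased positive-unlabeled data. In *ECAI*, 2023. arXiv:2209.07787.

Hausman, J., Abrevaya, J., and Scott-Morton, F. Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics*, 87, 1998.

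Hochstedler Webb, K. A. and Wells, M. T. Statistical inference for association studies in the presence of binary outcome misclassification. 2025. Preprint version arXiv:2303.10215.

Jiang, W. and Tanner, M. On the identifiability of mixtures-of-experts. *Neural Networks*, 12, 1999.

Lewbel, A. Identification of the binary choice model with misclassification. *Econometric Theory*, 16, 2000.

Li, M., Zhang, P., and Bing, X. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

Mondal, O. and Wang, R. Partial identification of binary choice models with misreported outcomes. Preprint, 2024.

Nguyen, H., Akbarian, P., Nguyen, T., and Ho, N. A general theory for softmax gating multinomial logistic mixture of experts. In *ICML*, 2024. arXiv:2310.14188.

Shajarisales, N., Spirtes, P., and Zhang, K. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.

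Tomo, Y., Eguchi, S., and Yoneoka, D. Revisiting zero-inflated logistic regression: Sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates. arXiv:2604.20322, 2026.

Vlačić, V. and Bölcskei, H. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.

## Supplementary Material

Throughout, primes refer to the second model and never denote derivatives.

### A. Proof of Lemma 1

Write $t=u_1/(u_0+u_1)$, $s=v_1/(v_0+v_1)$ and $r=w_1/(w_0+w_1)$, where each $u_i,v_i,w_i$ is zero or the exponential of an affine function. Over the common positive denominator, $h$ and $1-h$ each have a numerator with at most four exponential terms. Hence

$$h-h'=h(1-h')-h'(1-h)$$

has a numerator with at most 32 terms. By continuity, this numerator vanishes on the support of $X$.

A real exponential sum in one variable with at most 32 terms and 32 distinct real zeros vanishes identically, by induction using Rolle's theorem. Apply this one coordinate at a time. □

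### B. Proof of Theorem 1

Put $T=2t-1$, $S=2s-1$, $R=2r-1$ and $H=2h-1$. Then

$$H=tS+(1-t)R=\tfrac12(S+R)+\tfrac12T(S-R). \tag{3}$$

**Sufficiency.** In (E1), $h=ts$. In (E2), $H=TS$. In (E4), all three triples give $c_0+\lambda f$. In (E3), put $u=e^w$. Since $\varphi^2=\varphi+1$, we have $(\varphi+u)+(1+\varphi u)=\varphi^2(1+u)$. Therefore

$$h_\tau=\frac{u}{1+u}\Big(\frac1{1+\varphi u}+\frac1{\varphi+u}\Big)=\frac{\varphi^2u}{(1+\varphi u)(\varphi+u)}=h_{\tau'}.$$

**Reduction of necessity to $d=1$.** List the logits of the nonconstant members of both triples, together with their pairwise sums and differences. Choose a point where $\nabla h\ne0$. Choose a line through it whose direction is orthogonal neither to this gradient nor to any nonzero slope in the list.

On this line, $h$ is nonconstant and the triples are proper. A member of a triple, or a listed function, is constant on the line only if it is constant on $\mathbb R^d$. Every conclusion of the theorem says that certain members, and certain sums or differences of logits, are constants with specified values. Such a conclusion therefore passes from the line to $\mathbb R^d$. From now on, $d=1$.

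**Notation.** A nonconstant $f=\sigma(a(x-\xi))$ has *center* $\xi$ and *steepness* $|a|$. These determine $F=2f-1=\tanh(a(x-\xi)/2)$ up to sign. The function $f$ is meromorphic on $\mathbb C$, omits the values $0$ and $1$, and has simple poles exactly at

$$P(f)=\{\xi+i\pi n/|a|:\ n\text{ odd}\}.$$

All zeros of $F$ lie on the line $\operatorname{Re}z=\xi$. The identity $h_\tau=h_{\tau'}$ extends to $\mathbb C$. We write $L_t,L_s,L_r$ for the logits and $a,b,c$ for the slopes.

Up to the swap, each of the two triples has one of five types:

1. $t,s,r$ are all nonconstant.
2. $t$ is constant, and $s,r$ are nonconstant.
3. $t,s$ are nonconstant, and $r\in\{0,1\}$.
4. $t,s$ are nonconstant, and $r$ is a constant in $(0,1)$.
5. Exactly one member is nonconstant.

**Step 1: type 4.** Here $h$ tends to $r\in(0,1)$ at the end of the real line where $t\to0$, and to $0$ or $1$ at the other end. It also attains the value $r$, at the point where $s=r$.

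No other type behaves this way. In types 1 and 3, both limits of $h$ lie in $\{0,1\}$. In type 2, both do or neither does. In type 5, $h$ is strictly monotone and attains neither limit.

So if $\tau$ has type 4, then $\tau'$ does too, $r'=r$, and $t,t'$ vanish at the same end. The limit at the other end shows that the slopes of $s,s'$ have the same sign. Now $t(s-r)=t'(s'-r)$ gives $t/t'\to1$ at the end where both vanish. Thus the affine function $L_t-L_{t'}$ tends to zero there. Hence $t=t'$, and then $s=s'$.

We assume from now on that neither triple has type 4.

**Step 2: the poles of $h$.** Call a vertical line *regular* if the poles of $h$ on it are simple and form exactly one set $P(f)$. We examine the line $\operatorname{Re}z=\xi$ in four situations.

(a) *Only $s$, or only $r$, has center $\xi$.* Its coefficient $t$ or $1-t$ in (1) is finite and nonzero on the line. So the line is regular, with pole set $P(s)$ or $P(r)$.

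(b) *Only $t$ has center $\xi$.* The poles on the line are the points of $P(t)$ where $s\ne r$. In type 3 these are all the points of $P(t)$, so the line is regular. In type 1, we have $s=r$ at $\xi+i\pi n/a$ exactly when

$$L_s(\xi)=L_r(\xi)\quad\text{and}\quad n(b-c)/a\in2\mathbb Z.$$

If this holds for $n=\pm1$, it holds for all $n$. So either the poles nearest the real axis are $\xi\pm i\pi/|a|$, or the line has no poles. In the latter case we call $t$ *hidden*. Then $s$ and $r$ have different centers, since otherwise their logits would agree at two points.

(c) *$t$ and $s$ have center $\xi$, and $r$ is nonconstant with another center.* On the line, $\operatorname{Re}L_s=0\ne\operatorname{Re}L_r$, so $s-r$ has no zero there. The poles of $h=r+t(s-r)$ on the line are therefore those of $t$ together with those of $s$, with multiplicities added. The line is not regular. Indeed, the nearest pole would force its pole set to be that of the steeper function, and the other function adds further poles or multiplicities.

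(d) *$s$ and $r$ have center $\xi$, and $t$ is nonconstant with another center.* The line contains a pole. If $|b|\ne|c|$, take the nearest pole of the steeper function. Otherwise $c=-b$ and $H=TS$, and $T$ has no zero on the line.

Let $N$ be the number of vertical lines containing poles of $h$. Call a triple *concentric* if its nonconstant members share one center. A concentric triple has $N\le1$. For any other triple, (a)–(d) show that the lines with poles are exactly those through the centers, except for the center of a hidden $t$. In that case $N\in\{2,3\}$.

Also $N\ne0$. Indeed, $h$ is bounded outside the open $\epsilon$-discs around the poles of its members. For small $\epsilon$, each component of the union of these discs consists of at most three discs. If $h$ were entire, the maximum principle would make it bounded, and hence constant.

**Step 3: $N=3$.** Both triples have type 1, three distinct centers, and no hidden member. By (a) and (b), the nearest pole on each line gives the steepness. So $(T',S',R')$ is a permutation of $(T,S,R)$ up to signs. Below, $\varepsilon,\delta,\eta\in\{\pm1\}$.

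Suppose $T'=\pm T$. Swap $\tau'$ if necessary so that $S'=\varepsilon S$ and $R'=\delta R$. At the center of $r$, (3) gives $t=\varepsilon t'$, so $\varepsilon=1$ and $T'=T\ne0$ at that point. Hence $T'=T$, and then $R'=R$.

Otherwise, after swaps, $(T',S',R')=(\eta S,\varepsilon T,\delta R)$, and

$$S+R+T(S-R)=\varepsilon T+\delta R+\eta S(\varepsilon T-\delta R).$$

If $\delta=1$, evaluation at the center of $t$ gives $S(1+\eta R)=0$ there, which is impossible. So $\delta=-1$, and

$$(2R+S-\varepsilon T)+\big((1-\varepsilon\eta)TS-TR-\eta SR\big)=0. \tag{4}$$

If $\eta=\varepsilon$, divide (4) by $T$ and approach a pole of $T$. This gives $R=-\varepsilon$ at that point, a value that $R$ omits.

If $\eta=-\varepsilon$, let $\pm(e_1,e_2,e_3)$, with $e_i\in\{\pm1\}$, be the limits of $(T,S,R)$ at $\pm\infty$. Taking both limits in (4) shows that its linear and quadratic parts vanish separately at $(e_1,e_2,e_3)$. The linear part forces $e_2=-e_3$ and $e_1=\varepsilon e_3$. The quadratic part is then $-4\varepsilon\ne0$, a contradiction.

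Thus $\tau\sim\tau'$.

**Step 4: $N=2$.** Let the two lines pass through $\xi_1,\xi_2\in\mathbb R$. Up to the swap, each triple is of one of four kinds:

- (I) It has type 1, $s,r$ share one of the centers $\xi_1,\xi_2$, and $t$ has the other.
- (II) It has type 1, $t,s$ share one of these centers, and $r$ has the other.
- (III) $s,r$ have these two centers, and $t$ is constant or hidden.
- (IV) It has type 3, and $t,s$ have these two centers.

In kind (I), $H$ vanishes at the shared center. In the other kinds, $H$ vanishes at neither $\xi_1$ nor $\xi_2$. For (II) and (III), this is because exactly one of $S,R$ vanishes at each point. For (IV), $h<1/2$ at both points if $r=0$, and $h>1/2$ at both if $r=1$.

Moreover, kind (II) has a line that is not regular, while both lines are regular in (III) and (IV). Only five pairings remain.

*(I) with (I).* Suppose the shared centers agree, and translate them to $0$. By (b), we may swap so that $t'=t$. Then $e^{L_t}(S-S')=R'-R$. If $S\ne S'$, this expresses the nonconstant exponential $e^{L_t}$ as a ratio of odd functions, making it even, which is false. So $S'=S$ and $R'=R$.

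Suppose instead that the shared centers differ. Then $H$ also vanishes at the center of $t$. So $S+R=0$ there, which forces $c=-b$ and $H=TS$. Likewise $R'=-S'$ and $H=T'S'$. Comparing poles on the two lines gives $T'=\pm S$ and $S'=\pm T$, and the signs agree because $TS=T'S'$. Up to a swap, this is (E2).

*(II) with (II).* The irregular line is the same for both triples; translate it to pass through $0$. By (a), $R'=\pm R$. Since $2H(0)=R(0)=R'(0)\neq0$, we have $r'=r$.

Now $t(s-r)=t'(s'-r)$. The affine functions $L_s-L_r$ and $L_{s'}-L_r$ therefore have the same real zeros. They also have the same nonzero value at $0$, so they are equal. Hence $s'=s$, and then $t'=t$.

*(III) with (III).* By (a), after a swap $S'=\varepsilon S$ and $R'=\delta R$. The signs of $H$ at the two centers give $\varepsilon=\delta=1$. Then $(t-t')(s-r)=0$, so $t'=t$.

*(IV) with (IV).* The sign of $H(\xi_1)$ gives $r=r'$, and after a flip both are $0$. Exchange $t'$ and $s'$ if necessary so that $t'$ has the center of $t$. Then $T'=\pm T$ and $S'=\pm S$. At the center of $t$, the equation $ts=t's'$ gives $s'=s\ne1/2$. So $s'=s$ everywhere, and $t'=t$. The original triples are thus equal or related by (E1).

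*(III) with (IV).* Let $\tau$ be of kind (III). After a flip, $\tau'=(\sigma(U),\sigma(V),0)$ with $U,V$ nonconstant and affine. After a swap, $s=\sigma(\varepsilon U)$ and $r=\sigma(\delta V)$.

Put $p=e^U$, $q=e^V$ and $u=e^{L_t}$. Multiplying the identity $u(h-s)=r-h$ by $(1+p)(1+q)$ gives:

| $(\varepsilon,\delta)$ | identity |
|---|---|
| $(1,1)$ | $up+q=0$ |
| $(1,-1)$ | $pq=1+p+up$ |
| $(-1,1)$ | $upq=u+uq+q$ |
| $(-1,-1)$ | $pq+upq=1+p+u+uq$ |

All terms are positive, and exponentials with distinct slopes are linearly independent. The first identity is impossible by positivity. The second and third have one slope on the left and at least two on the right, so they are impossible too.

In the fourth, let $m,n\ne0$ be the slopes of $U,V$. Then

$$\{m+n,\ m+n+a\}=\{0,\ m,\ a,\ a+n\}.$$

The right side has at least two elements, so $a\ne0$ and both sets equal $\{0,m\}$. Hence $a=m$ and $n=-m$. Thus $\kappa=pq$ and $uq$ are constants.

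Comparing terms of equal slope gives $\kappa=1+uq$ and $(\kappa-1)u=p$. Multiplying the second equation by $q$ yields $(\kappa-1)^2=\kappa$. As $\kappa>1$, we get $\kappa=\varphi^2$, $p=\varphi u$ and $q=\varphi/u$. This is (E3) with $w=L_t$.

**Step 5: $N=1$.** Both triples are concentric with the same center, which we translate to $0$. The nonconstant functions among $T,S,R$ are then odd. By (3), the even part of $H$ is:

- $T(S-R)/2$ in type 1, which is nonconstant and zero at $0$;
- $(R+TS)/2$ in type 3, which is nonconstant and equals $R/2=\pm1/2$ at $0$;
- constant in types 2 and 5.

So both triples fall in the same one of these three groups. We use the fact that the functions $\tanh(mx/2)$, $m>0$, are linearly independent. This holds because the steepest in any finite collection has a pole that the others lack.

*Both of type 1.* We have $S+R=S'+R'$ and $T(S-R)=T'(S'-R')$. If $R\ne-S$, then $S,R$ have different steepnesses, and linear independence gives $\{S',R'\}=\{S,R\}$. After a swap, $S'=S$ and $R'=R$, so $T'=T$.

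If $R=-S$, then $R'=-S'$ and $TS=T'S'$. The expansion

$$TS=\frac{ab}{4}x^2\Big(1-\frac{a^2+b^2}{12}x^2+O(x^4)\Big)$$

determines $ab$ and $a^2+b^2$. So $(a',b')$ is $\pm(a,b)$ or $\pm(b,a)$, giving $\tau\sim\tau'$ or (E2).

*Both of type 3.* The value $H(0)$ gives $r=r'$, and after a flip both are $0$. The odd and even parts give $T+S=T'+S'$ and $TS=T'S'$. Hence $(T'-T)(T'-S)=0$. By analyticity one factor vanishes identically, giving equality or (E1).

*Both of type 2 or 5.* Suppose one triple, say $\tau$, has type 2 with $R\ne-S$. Then $H=tS+(1-t)R$ involves two different steepnesses, so $\tau'$ has the same form. By linear independence, the signs of the two coefficients determine $S,R$, and their absolute values determine $t$. So $\tau\sim\tau'$.

Otherwise $h=c_0+(c_1-c_0)f$, where $c_0=\inf h$, $c_1=\sup h$, and $f\in\mathcal S$ is nonconstant. Every nonconstant member of either triple is $f$ or $1-f$. Put $\lambda=c_1-c_0$. Up to the swap, matching coefficients gives:

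- $(f,c_1,c_0)$ if $t$ is nonconstant;
- $(\lambda,f,c_0/(1-\lambda))$ if only $s$ is nonconstant;
- $(c_1,f,1-f)$, with $c_0+c_1=1$, in type 2.

If $\lambda=1$, properness leaves only the first, and $\tau\sim\tau'$. Otherwise we have (E4). □

### C. Proof of Corollary 1

First, a proper triple with nonconstant $t$ has nonconstant $h$. To see this, restrict to a line on which the triple stays proper and $t$ stays nonconstant, and use the descriptions in Supplement B. In type 4 the two limits of $h$ differ. In type 5, $h$ is strictly monotone. In types 1 and 3, $h$ has a pole by (a)–(d), or else the triple is concentric and $H$ has a nonconstant even part. So Lemma 1 and Theorem 1 apply to all proper competitors.

For (i), the hypotheses are preserved by swaps and flips. Every triple in (E1)–(E4) has a member equal to $0$, or has $a=0$, or has $b+c=0$. So none of these cases occurs.

For (ii), the true triple has nonconstant $t$, and exactly one of $s,r$ is constant. This excludes (E2), (E4) and the first triple of (E3). The condition on the logits excludes the second triple of (E3). Only (E1) remains.

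In either part, an improper competitor would force $h\in\mathcal S$. Then $(h,1,0)$ would be a proper competitor, contrary to what was just shown.

For mixed features, apply (i) at each value of $X^{(2)}$. On each slice, $\tau'$ equals $\tau$ or its swap. The $X^{(1)}$-slope of $t'$ is accordingly $a$ or $-a$, so the same alternative holds on all slices. After one swap if needed, the logits agree on a set that spans $\mathbb R^d$ affinely, and hence everywhere. □

### D. Proof of Theorem 2

By Assumption 2, for all $x\in\mathbb R^d$ and $v\in\mathbb R$,

$$h(x+vn_k)-h(x)=t_k(x)\big[f_k(b_k^Tx+v)-s_k(x)\big]. \tag{5}$$

So the limits $h_k^\pm(x)=\lim_{v\to\pm\infty}h(x+vn_k)$ exist. With $\Delta_k=f_k(+\infty)-f_k(-\infty)\ne0$, they satisfy

$$h_k^\pm=h-t_k\big(s_k-f_k(\pm\infty)\big),\qquad h_k^+-h_k^-=\Delta_kt_k. \tag{6}$$

In particular, $h$ is not invariant along $n_k$. The same statements hold for the second model. Steps 1 and 2 do not use linear independence, so they apply with the two models interchanged.

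**Step 1: matching classes.** Fix $k,j$, and put $\beta=b_k^Tn'_j$ and $\beta'=(b'_j)^Tn_k$. Suppose $\beta'\ne0$. By (5) for the second model, for any $z\in\mathbb R$,

$$|h(x+zn'_j+vn_k)-h(x+vn_k)|\le\big|f'_j\big((b'_j)^Tx+\beta'v+z\big)-f'_j\big((b'_j)^Tx+\beta'v\big)\big|.$$

The right side tends to $0$ as $v\to\pm\infty$. Thus $h_k^\pm$ are invariant along $n'_j$, and by (6) so is $t_k$. Writing $h=h_k^-+t_k(s_k-f_k(-\infty))$, we obtain

$$h(x+zn'_j)=h(x+\beta zn_k)\qquad\text{for all }x,z. \tag{7}$$

Since $h$ is not invariant along $n_j'$, it follows that $\beta\ne0$. By symmetry, $\beta\ne0$ if and only if $\beta'\ne0$. In that case we say that $k$ and $j$ are *matched*.

For a matched pair, (7) shows that the two limits of $h$ along $n'_j$ are $h_k^+$ and $h_k^-$, in some order. Applying (6) to both models gives constants $\lambda_k>0$ and $\mu_k$ such that

$$t'_j=\lambda_kt_k,\qquad t'_js'_j=t_ks_k+\mu_kt_k. \tag{8}$$

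Each class has at most one match. Suppose $k$ were matched to $j$ and to $i\ne j$. The match with $j$ gives $h=h_k^-+t'_j(s'_j-c)$ for a constant $c$. The first term is invariant along $n'_i$ by the match with $i$, and the second is invariant by Assumption 2. Then $h$ would be invariant along $n'_i$, a contradiction. The same argument applies with the models interchanged.

**Step 2: every class is matched.** Let $\mathcal U$ and $\mathcal U'$ be the sets of unmatched classes of the two models. Fix $x$. Since the links are nonconstant, we can choose $v_k$ for $k\in\mathcal U$ and $z_j$ for $j\in\mathcal U'$ such that

$$e_k=s_k(x+v_kn_k)-s_k(x)\ne0,\qquad e'_j=s'_j(x+z_jn'_j)-s'_j(x)\ne0.$$

For such $k,j$, the function $s_k$ is invariant along $n'_j$, and $s'_j$ is invariant along $n_k$. Compute the mixed difference

$$h(x+v_kn_k+z_jn'_j)-h(x+v_kn_k)-h(x+z_jn'_j)+h(x)$$

using (5) in each model, and divide by $e_ke'_j$. This gives

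$$M_{kj}:=\frac{t_k(x+z_jn'_j)-t_k(x)}{e'_j}=\frac{t'_j(x+v_kn_k)-t'_j(x)}{e_k}. \tag{9}$$

By (8), $\sum_{j\in\mathcal U'}t'_j=1-\sum_{i\notin\mathcal U}\lambda_it_i$, which is invariant along $n_k$. The last expression in (9) therefore yields

$$\sum_{j\in\mathcal U'}M_{kj}=0\qquad(k\in\mathcal U). \tag{10}$$

Next, for $j\in\mathcal U'$, compute $h(x+z_jn'_j)-h(x)$ in both models. In the second model it equals $t'_j(x)e'_j$. In the first model, every $s_k$ is invariant along $n'_j$, because $j$ is unmatched. Every matched $t_k$ is also invariant along $n'_j$, by (8). Hence

$$t'_j(x)=\sum_{k\in\mathcal U}M_{kj}\,s_k(x).$$

Summing over $j\in\mathcal U'$ and using (10) gives $\sum_{j\in\mathcal U'}t'_j(x)=0$. The point $x$ was arbitrary, and each $t'_j$ is nonnegative and not identically zero. So $\mathcal U'$ is empty. By symmetry, $\mathcal U$ is empty too.

**Step 3: the constants.** We now have $K=K'$, and we number the classes so that $k$ is matched to $k$. Summing the two equations in (8) over $k$ gives

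$$\sum_k(\lambda_k-1)t_k=0,\qquad\sum_k\mu_kt_k=0.$$

By linear independence, $\lambda_k=1$ and $\mu_k=0$ for all $k$. Thus $t'_k=t_k$ and $t_ks'_k=t_ks_k$. □

### E. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The true triple satisfies Assumption 2: take $n_1,n_2$ orthogonal to $a$ and dual to $b,c$. The functions $t$ and $1-t$ are linearly independent.

Suppose $h$ is invariant along a vector $n$. Then so are the limits $h_k^\pm$. By (6), so are

$$t,\qquad t\,(s-f_1(-\infty)),\qquad (1-t)(r-f_2(-\infty)).$$

Since the links are nonconstant, this forces $a^Tn=b^Tn=c^Tn=0$.

Now take a competitor with the same $h$, and assign the direction $0$ to any constant member. The function $h$ is invariant along $\{a',b',c'\}^\perp$, so this space lies in $\{a,b,c\}^\perp$. Hence $a',b',c'$ are linearly independent, and no member of the competitor is constant. The competitor therefore satisfies Assumption 2, and Theorem 2 applies. □

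*Proof of Corollary 3.* The value $h(x)$ lies between $s(x)$ and $r(x)$. So $|\log h|$ and $|\log(1-h)|$ are at most $C(1+\|x\|)$, uniformly on $\Theta$. The uniform law of large numbers holds for a family that is continuous in a compact parameter and has an integrable envelope. Thus the average log-likelihood converges almost surely, uniformly on $\Theta$, to its continuous expectation.

By nonnegativity of the Kullback–Leibler divergence, this expectation is maximal exactly at the parameters giving the true $h(X)$ almost surely. By Corollary 1(i), these are the true parameter and its swap. The distance from the estimate in step 1 to this pair therefore tends to zero.

The sample mean of $s-r$ also converges uniformly on $\Theta$ to a continuous limit. This limit is positive at the true parameter and negative at its swap. Hence step 2 eventually selects the estimate near the true parameter. □
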